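# A multiscale spectral clustering method with the minimax error rate under Wasserstein separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Payment platforms group merchants by the distributions of their transactions. Zhu, Huang and Zhang proposed Wasserstein-distance-based spectral clustering (WSC) for this task. For $n$ merchants with $v=\Omega(\log n)$ scalar transactions each, they stated an error rate of order $\log n/n$ under an eigenvalue condition. In this study, we determine the optimal error rate, for transactions of any dimension $d$. When a fixed number of clusters of comparable size are $\Delta$ apart in $p$-Wasserstein distance, the minimax rate is $\exp\{-v\min(\Delta^p,nv\Delta^d)^2\}$, up to constants in and in front of the exponent. No smoothness or eigenvalue condition is used, and no logarithmic factor is lost. When $n$, $v\Delta^{2p}$ and $nv\Delta^{d-p}$ diverge, the rate is $(1-\Delta^{2p})^{(1+o(1))v/2}$, and we obtain the sharp threshold for exact recovery. A polynomial-time multiscale method (MWSC) attains these rates, and we give a subsampling version for large datasets. We also show that the rate stated for WSC needs a large enough constant in $v=\Omega(\log n)$, and we prove an exponential bound for WSC itself.

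**Keywords:** Spectral clustering; Wasserstein distance; Minimax error rate; Transaction data

## 1. Introduction

An online payment platform serves many merchants, but may see only a short record for each of them. Clustering these records supports both marketing and risk control. Because averages can hide differences in behavior, it is natural to compare whole transaction distributions, and Wasserstein distance does so without requiring densities or common supports. The basic statistical question is how many merchants must be misclustered when the behavior patterns are a given distance apart.

Zhu, Huang and Zhang [1] introduced WSC, which applies spectral clustering to the Wasserstein distances between empirical distributions on an interval. Their main result (Theorem 2 of [1]) bounds the error rate by $c_0Kn_{\max}\log n/(\lambda_K^2n^2)$ when every merchant has $\Omega(\log n)$ transactions. Here $K$ is the number of clusters, $n_{\max}$ is the largest cluster size, and $\lambda_K$ is an eigenvalue of a population Laplacian. They left multivariate transactions to future work. Later, [2] proved exact recovery for a relaxation of Wasserstein K-means on Gaussian distributions, and [3] gave guarantees for spectral clustering when the pairwise distances are estimated accurately. In dimension $d\ge3$, however, an empirical distribution of $v$ points can be at distance of order $v^{-1/d}$ from its law [4]. Learning each merchant's distribution to accuracy $\Delta$ therefore takes about $\Delta^{-d}$ transactions.

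Optimality results are available in neighboring models. In [5], Chernoff information is shown to limit the error exponent in general mixtures, and the limit is attained in parametric families. For a finite alphabet and total variation separation, [6, 7] found the sample complexity of exact recovery up to logarithmic factors. With labeled training samples, [8] found the sample complexity of classifying a new sample, including its dependence on the error probability. Two-sample testing under Wasserstein separation is studied in [9] and, with privacy constraints, in [10]. To our knowledge, the optimal clustering error rate under Wasserstein separation has not been determined.

This study shows that the rate is governed by the effective separation
$$\Theta=\min\{\Delta^p,\ nv\Delta^d\}.$$
The minimax error lies between $ce^{-Cv\Theta^2}$ and $Ce^{-cv\Theta^2}$. Hence consistent clustering is possible exactly when $v\gg\Delta^{-2p}+(n\Delta^d)^{-2/3}$. The second term corresponds to a term in the finite-alphabet bound of [7] with $\Delta^{-d}$ symbols, and it disappears when there are enough merchants. When $nv\Delta^{d-p}\to\infty$, we also find the leading constant of the exponent. The main difficulties are that the labels are unknown, different pairs of clusters may differ at different scales, and the relevant cells may be almost all empty.

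Several ingredients are borrowed. Dyadic grids were used for Wasserstein testing in [9], and self-normalized collision counts in [11]. Our semidefinite program is that of [12] with an entrywise bound, and its analysis draws on [13, 14]. Refining a spectral estimate is standard in community detection [15]. The cellwise majority vote and the heavy/light prior of our lower bound are adapted from [8]; see also [7]. What we add is a normalization of the similarity matrix that controls the effect of clustering mistakes on the vote, together with a way to combine scales that loses no logarithm and keeps the leading constant.

Section 2 describes the methods, and Section 3 states their theoretical properties. Section 4 concludes. All proofs are in the appendices.

## 2. Multiscale spectral clustering based on Wasserstein distance

### 2.1 Definition of Wasserstein distance for multivariate transactions

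Merchant $i$ $(1\le i\le n)$ has $v_i$ transactions in $[0,1]^d$, and $v=\min_iv_i$. Fix $p\ge1$ and a norm on $\mathbb R^d$, scaled so that the cube has diameter one. The Wasserstein distance is $W_p(P,P')=\inf(E\|Y-Y'\|^p)^{1/p}$, where the infimum is over couplings of $Y\sim P$ and $Y'\sim P'$.

**Definition 1. (Discrepancy at level $j$)** Let $\mathcal D_0,\mathcal D_1,\dots$ be the nested dyadic partitions of the cube, so that $\mathcal D_j$ has $2^{jd}$ cells of diameter $2^{-j}$. Put
$$T_j(P,P')=\tfrac12\sum_{Q\in\mathcal D_j}|P(Q)-P'(Q)|.$$

For $d=p=1$, WSC [1] forms the matrix with entries $\exp\{-W_1(\hat P_i,\hat P_m)\}$, where $\hat P_i$ is the empirical distribution of merchant $i$. It divides entry $(i,m)$ by the square root of the product of the $i$-th and $m$-th row sums, which gives the Laplacian $L_n$. It then applies K-means to the rows of the $K$ leading eigenvectors of $L_n$.

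### 2.2 Multiscale spectral clustering

MWSC takes as input $K$, a lower bound $\beta$ on the cluster proportions, a training fraction $\eta\in(0,1/2)$, and a confidence parameter $\tau\ge1$. Set
$$u=\lfloor\eta v/3\rfloor,\qquad N=nu,\qquad \rho=\sqrt{\tau/u}.$$
The conditions of our theorems ensure $u\ge\tau$, so that $N^{-1/2}\le\rho\le1$. Let $J$ be the least integer with $2^{Jd}\ge N/\rho$, and let $g_j=1+\min(j,J-j)$ for $0\le j\le J$.

From each merchant, set aside three batches of $u$ transactions. In each of the first two batches, keep only a random number of transactions. These numbers are independent Poisson$(u)$ variables conditioned to be at most $u$.

**Step 1. Construct a multiscale similarity matrix.** Let $c_Q\in\mathbb N^n$ count each merchant's first-batch transactions in the cell $Q$, and let $N_Q$ be their total. Define
$$S=\sum_{j=0}^Jg_j^{-3}S^{(j)},\qquad S^{(j)}=\sum_{Q\in\mathcal D_j:\,N_Q>0}\frac{c_Qc_Q^\top-\operatorname{diag}(c_Q)}{\rho N_Q+\sqrt{N_Q}}.$$

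**Step 2. Obtain a normalized matrix.** Let $\hat X$ maximize $\langle S,X\rangle$ over
$$\mathcal X=\{X\succeq0:\ X\mathbf 1=\mathbf 1,\ \operatorname{tr}X=K,\ 0\le X_{im}\le(\beta n)^{-1}\}.$$

**Step 3. Cluster the leading eigenvectors.** Let $\hat V\in\mathbb R^{n\times K}$ contain $K$ leading orthonormal eigenvectors of $\hat X$. K-means on its rows gives preliminary clusters $\hat G_1,\dots,\hat G_K$.

**Step 4. Learn candidate scores.** For each pair $(i,i')$ and each level $j$, give every second-batch transaction of every merchant $m$ an independent sign $\pm1$ with mean $\beta n(\hat X_{im}-\hat X_{i'm})$. On a cell of $\mathcal D_j$, let $f_{ii'j}$ equal $1$, $1/2$ or $0$ according as the signs in that cell have positive, zero or negative sum.

**Step 5. Select scores and assign the merchants.** For a candidate $f$, let $M_k(f)$ be the median, over the merchants in $\hat G_k$, of their third-batch averages of $f$. Put $\varepsilon_j=10\rho g_j/\sqrt\beta$. For each $k<l$, select the candidate $f=f_{ii'j}$ that maximizes $\hat a-\hat b$, where
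$$\hat a=M_k(f)-\varepsilon_j,\qquad \hat b=M_l(f)+\varepsilon_j .$$
If $\hat a>\hat b$, both numbers lie in $(0,1)$. For a given merchant, let $\bar f$ be the average of $f$ over its transactions outside the three batches. Label $k$ beats label $l$ if
$$\bar f\log\frac{\hat a}{\hat b}+(1-\bar f)\log\frac{1-\hat a}{1-\hat b}\ge0,$$
and otherwise $l$ beats $k$. The merchant receives the label that beats all others. Undefined cases are settled arbitrarily.

**Remark 1. (Computation)** The proofs allow a constant-factor approximation of K-means in Step 3, and any feasible point within $1$ of the maximum in Step 2. There are $n^2(J+1)$ candidates, so MWSC runs in polynomial time. It does not use $p$ or the norm.

### 2.3 Subsampling multiscale spectral clustering

SubMWSC draws $n_s$ merchants uniformly without replacement. It runs Steps 1–4 and the selection in Step 5 on them, with $(n_s,\beta/2)$ in place of $(n,\beta)$. It then assigns all $n$ merchants using the selected scores. This final pass costs $O(K^2)$ cell look-ups per transaction, and no $n\times n$ matrix is formed.

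## 3. Theoretical analysis

We first list the assumptions and treat WSC. We then analyze MWSC, show that its rate is optimal, and extend the upper bound to SubMWSC.

### 3.1 Notations and basic assumptions

**Assumption 1 (Latent distributions).** There are Borel probability measures $P_1,\dots,P_K$ on $[0,1]^d$, $K\ge2$, and labels $\gamma_i$ such that the transactions of merchant $i$ have law $P_{\gamma_i}$. All transactions are independent.

**Assumption 2 (Separation).** $W_p(P_k,P_l)\ge\Delta>0$ for $k\ne l$.

**Assumption 3 (Cluster sizes).** Each cluster $G_k=\{i:\gamma_i=k\}$ has size $n_k\ge\beta n$.

The clustering error rate of an estimate $\hat\gamma$ is
$$P_e=\min_\pi n^{-1}\#\{i:\hat\gamma_i\ne\pi(\gamma_i)\},$$
where $\pi$ ranges over permutations of the labels. The minimax rate is $\mathcal R=\inf_{\hat\gamma}\sup E P_e$. The supremum is over all distributions and labels satisfying Assumptions 1–3, with $v_i=v$ for all $i$. We write
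$$\Theta=\min\{\Delta^p,nv\Delta^d\},\qquad I(x)=-\tfrac12\log(1-x^2).$$
Let $X^*_{im}=1/n_k$ if $i,m\in G_k$ for some $k$, and $X^*_{im}=0$ otherwise. This is the projection onto the span of the cluster indicators, and $X^*\in\mathcal X$.

Unless stated otherwise, positive constants $c,C$ depend only on $d,p,K,\beta,\eta$ and the norm. These are fixed in asymptotic statements, while $\Delta$ and the distributions may vary.

### 3.2 Theoretical analysis of WSC

Let $L_n^0$ be the Laplacian built from the similarities $\exp\{-W_1(P_{\gamma_i},P_{\gamma_m})\}$, which are the large-$v$ limits of the expected similarities used in [1]. Let $\lambda_K$ be its $K$-th largest eigenvalue.

**Proposition 1. (Clustering error rate of WSC)** *Let $d=p=1$. Under Assumption 1, if $\lambda_K>0$, then WSC with exact K-means satisfies $EP_e\le6\exp(-cv\lambda_K^2)$, where $c$ is an absolute constant.*

Appendix B.1 contains the proof. Since $P(P_e>0)\le nEP_e$, WSC makes no error with probability at least $1-1/n$ once $v\ge C\lambda_K^{-2}\log n$. The same appendix shows that Assumptions 2–3 hold with $\Delta=\lambda_K$ and $\beta=\lambda_K/e$. Thus the results below cover the regime of [1], where $\lambda_K$ stays away from zero.

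### 3.3 Theoretical analysis of MWSC

**Theorem 1. (Convergence of eigenvectors)** *Under Assumptions 1–3, for every $\kappa>0$ there is a constant $C_\kappa$ such that, if $v\Theta^2\ge C_\kappa\tau$, then $\|\hat V\hat V^\top-X^*\|_F\le\kappa$ with probability at least $1-e^{-n\tau}$.*

Appendix B.2 contains the proof. The condition involves no factor $\log n$ or $\log v$. Steps 4–5 turn this rough estimate into an exponentially accurate one.

**Theorem 2. (Clustering error rate)** *There are constants $c_1,C_1$ with the following property. Suppose that Assumptions 1–3 hold and $v\Theta^2\ge C_1\tau$. Put*
$$\theta=\min\{(1-\eta)\Delta^p,\ c_1nv\Delta^d\},\qquad \bar P_e=\frac{K-1}{n}\sum_{i=1}^ne^{-(1-\eta)v_iI(\theta)}.$$
*Then MWSC satisfies, for every $x>0$,*
$$EP_e\le\bar P_e+e^{-n\tau},\qquad P(P_e>0)\le n\bar P_e+e^{-n\tau},\qquad P\Big(P_e>2\bar P_e+\frac xn\Big)\le e^{-x}+e^{-n\tau}.$$

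Appendices B.3 and B.4 contain the proof. With $\tau=1$, the method needs no knowledge of $\Delta$, and the extra term is $e^{-n}$. If $\Delta$ is known, one can take $\tau=v\Theta^2/C_1$.

**Theorem 3. (Lower bound)** *Let $\beta<1/K$, $n\ge2K/(1-K\beta)$, $v\ge1$ and $0<\Delta\le1/K$. Then*
$$\text{(a)}\ \ \mathcal R\ge c\exp\{-vI(\Delta^p)-2\sqrt v\,\Delta^p\},\qquad\text{(b)}\ \ \mathcal R\ge c\exp(-Cv\Theta^2).$$

**Corollary 1. (Minimax rate and exact recovery)** *Under the conditions of Theorem 3, the following hold.*

*(i) $ce^{-Cv\Theta^2}\le\mathcal R\le Ce^{-cv\Theta^2}$.*

*(ii) If $n$, $v\Delta^{2p}$ and $nv\Delta^{d-p}$ tend to infinity, then $\mathcal R=\exp\{-(1+o(1))vI(\Delta^p)\}$.*

*(iii) Fix $\epsilon>0$, and let $n$ and $nv\Delta^{d-p}$ tend to infinity. If $vI(\Delta^p)\ge(1+\epsilon)\log n$, then MWSC with $\tau=1$ and small $\eta$ has $P(P_e=0)\to1$ uniformly. If $vI(\Delta^p)\le(1-\epsilon)\log n$, then the worst-case value of $P(P_e=0)$ tends to $0$ for every method.*

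Appendix C contains the proofs. We note three consequences.

First, the critical dimension is $3p$. If $d\le3p$ and $v\Delta^{2p}\ge1$, then $nv\Delta^{d-p}\ge n$, so the dimension does not affect the exponent in (ii). If $d>3p$ and $n\ll\Delta^{p-d}/v$, then $v\Theta^2=n^2v^3\Delta^{2d}$. In that regime, the exponent is quadratic in the number of merchants and cubic in the number of transactions.

Second, take the setting of [1], with $d=p=1$, fixed $\Delta$ and $v=\lceil a\log n\rceil$. The optimal rate is $n^{-aI(\Delta)+o(1)}$. For $a>1/I(\Delta)$, the bound $O(\log n/n)$ improves to zero error with probability tending to one.

Third, Theorem 2 of [1], read as a bound on the proportion of misclustered merchants, cannot hold for every $a>0$. Take two Bernoulli distributions with means $1/4$ and $3/4$, $\beta=1/4$ and $v=\lceil\log n\rceil$. The assumptions of [1] hold and $\lambda_K$ stays away from zero, so that theorem would give $EP_e=O(\log n/n)$. But this is the pair used to prove Theorem 3(a), and $I(1/2)<0.15$. For large $n$, every method therefore has $EP_e\ge n^{-0.15}$ for some labels. The proof in [1] breaks in Step 1.1 of its Appendix B.2, where $n\exp\{-\log(n^3)/(n-1)^2\}$ is equated with $n^{-2}\exp\{(n-1)^{-2}\}$. Proposition 1 is a valid replacement.

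### 3.4 Theoretical analysis of SubMWSC

**Theorem 4. (Clustering error rate of SubMWSC)** *Theorem 2 holds for SubMWSC, with new constants, when $n$ is replaced by $n_s$ in $\Theta$ and $\theta$, and $e^{-n\tau}$ is replaced by $e^{-n_s\tau}+Ke^{-\beta n_s/8}$.*

Appendix D contains the proof. If $n_s\ge8\beta^{-1}\log(2Kn)$, the new term is at most $1/n$. If also $d\le3p$ and $v\Delta^{2p}\ge C\tau$, then $\theta=(1-\eta)\Delta^p$. A logarithmic subsample then gives the same $\bar P_e$ as the full dataset.

## 4. Concluding remarks

We have determined the order of the minimax error exponent under Wasserstein separation in every dimension, and its leading constant when $n$, $v\Delta^{2p}$ and $nv\Delta^{d-p}$ diverge. Several questions remain. First, we do not identify the leading constant when $nv\Delta^{d-p}$ stays bounded. Second, our constants depend on $K$, $\beta$ and $d$, and we have not optimized this dependence. Third, optimality is proved for MWSC, not for WSC. The study is theoretical, and the practical cost of splitting the transactions has not been evaluated.

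## Appendix A: Auxiliary information

### A.1 Standard inequalities

We use the following facts. The first three can be found in [16].

* **Hanson–Wright.** If the $\xi_q$ are independent, centered and bounded by $2$, and $H$ has zero diagonal, then $|\sum H_{qq'}\xi_q\xi_{q'}|\le C(\sqrt t\|H\|_F+t\|H\|)$ with probability at least $1-2e^{-t}$.
* **Grothendieck.** If $X\succeq0$ has diagonal entries at most $1$, then $|\langle R,X\rangle|\le2\max_{a,b\in\{\pm1\}^n}a^\top Rb$. For symmetric $R$, polarization bounds this by $4\max_{a\in\{0,\pm1\}^n}|a^\top Ra|$.
* **Hoeffding.** If the $Z_q$ are independent and $P(|Z_q|>z)\le2e^{-z^2/s_q^2}$ for all $z>0$, then $|\sum(Z_q-EZ_q)|\le C(t\sum s_q^2)^{1/2}$ with probability at least $1-2e^{-t}$.
* **Counts.** Let $Y$ have mean $m$ and be Poisson, hypergeometric, or a sum of independent indicators. Then $P(Y\le m/2)\le e^{-m/8}$ and $P(Y\ge2m+t)\le e^{-t}$. In the Poisson case, every atom is at most $C/\sqrt{1+m}$, and $P(Y\le m)\ge1/2$ for integer $m$.
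* **Dvoretzky–Kiefer–Wolfowitz** [17]. An empirical distribution function of $v$ observations satisfies $P(\sup|\hat F-F|>x)\le2e^{-2vx^2}$.
* **Bretagnolle–Huber** [18]. Every test between two equally likely laws with Kullback–Leibler divergence $\mathrm{KL}$ errs with probability at least $e^{-\mathrm{KL}}/4$.

### A.2 From dyadic discrepancies to Wasserstein distance

Put $\omega_j=\sqrt{2^{jd}/N}+2^{jd}/N$ and $\Phi_j(x)=\{x(x+\omega_j)\}^{1/2}$. The function $\Phi_j$ is increasing, and $\Phi_j(ax)\le a\Phi_j(x)$ for $a\ge1$.

**Lemma A.1.** *Let $\rho\le\theta\le1$ and $A\ge1$. Suppose that $T_j=T_j(P,P')\le A\Phi_j(\theta+\rho g_j^3)$ for $0\le j\le J$. Then, for every integer $j_0\ge0$,*
$$W_p^p(P,P')\le T_{j_0\wedge J}+CA\{2^{-j_0/8}\theta+(\theta\rho^2)^{1/3}+(\theta/N)^{p/d}\}.$$

*Proof.* Step 1. Let $\ell$ be the largest integer with $2^{\ell d}\le N/\theta$. Then $0\le\ell\le J$ and $J-\ell\le2+\log_2(\theta/\rho)$.

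We use the usual dyadic coupling [4, 19]. Match as much mass as possible inside the cells of $\mathcal D_\ell$, then match the remainder inside the cells of $\mathcal D_{\ell-1}$, and so on. After level $j$, the unmatched masses in $Q\in\mathcal D_j$ are $(P(Q)-P'(Q))_\pm$, so each measure has unmatched mass $T_j$. Hence
$$W_p^p\le T_{j_0\wedge\ell}+\sum_{j_0<j\le\ell}2^{-(j-1)p}T_j+2^{-\ell p}.\tag{A.1}$$

For $j\le\ell$, put $\bar g_j=1+\min(j,\ell-j)$. Then $g_j\le\bar g_j\{3+\log_2(\theta/\rho)\}$, so $\rho g_j^3\le C\theta\bar g_j^3$. It follows that $T_j\le CA\bar g_j^3\Phi_j(\theta)$.

Step 2. Put $r=p/d$, $s=\min(r,1/3)$, $y=2^{-jd}$ and $x=\theta2^{jd}/N\le2^{-(\ell-j)}$. Let $B=(xy)^s=(\theta/N)^s$. We have $\Phi_j(\theta)\le\theta+(\theta x)^{1/4}+x^{1/2}$ and $y^rx^{1/3}\le B$. Therefore
$$y^rx^{1/2}\le Bx^{1/6},\qquad y^r(\theta x)^{1/4}=y^{r/4}\theta^{1/4}(y^rx^{1/3})^{3/4}\le y^{r/4}(\theta+B).$$
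Since $y^r=2^{-jp}$, this gives
$$2^{-jp}\Phi_j(\theta)\le2\cdot2^{-j/4}(\theta+B)+2^{-(\ell-j)/6}B.$$
After multiplication by $\bar g_j^3$, the sum over $j_0<j\le\ell$ is at most $C(2^{-j_0/8}\theta+B)$. Also $2^{-\ell p}\le2^pB$ and $T_{j_0\wedge\ell}\le T_{j_0\wedge J}$. Finally, $1/N\le\rho^2$ gives $B\le(\theta\rho^2)^{1/3}+(\theta/N)^{p/d}$. Substituting into (A.1) proves the lemma. ∎

### A.3 Two lemmas on Poisson variables

**Lemma A.2.** *Let $b(0)=0$ and $b(x)=(x-1)/(\rho+x^{-1/2})$ for $x\ge1$. Let $Y$ be Poisson$(m)$, and put $\bar b(m)=m^2/(\rho m+\sqrt m+1)$. Then $Ee^{-sb(Y)}\le e^{-cs\bar b(m)}$ for $0\le s\le\rho$.*

*Proof.* Suppose $m\le16$. With probability at least $cm^2$, we have $Y\ge2$ and hence $b(Y)\ge1/2$. Thus $Ee^{-sb(Y)}\le1-cm^2(1-e^{-s/2})$. This suffices because $s\le1$ and $\bar b(m)\le m^2$.

Suppose $m>16$, and put $y=s\bar b(m)/16\le m/16$. If $Y\ge m/2$, then $b(Y)\ge\bar b(m)/6$. Hence
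$$Ee^{-sb(Y)}\le e^{-y}\{1+e^{-m/8}(e^y-1)\}\le e^{-y}(1+ye^{-m/16})\le e^{-y/2}.\qquad∎$$

The next lemma is a two-sided form of estimates in Section 3.1 of [8].

**Lemma A.3.** *Let $0\le z\le m$, $m>0$. Let $D=Y_+-Y_-$, where $Y_\pm$ are independent Poisson variables with means $(m\pm z)/2$, and put $\psi(z)=E\operatorname{sign}D$. Then*
$$\frac{cz}{z+\sqrt m+1}\le\psi(z)\le\frac{Cz}{z+\sqrt m+1},\qquad P(D\le0)\le e^{-z^2/(2m)}.$$

*Proof.* Chernoff's bound gives $P(D\le0)\le\exp(-m+\sqrt{m^2-z^2})$, which implies the last claim.

Next, $\psi(0)=0$ and
$$\psi'(z)=\tfrac12E\{\operatorname{sign}(D+1)-\operatorname{sign}(D-1)\}=P(D=0)+\tfrac12P(|D|=1).$$
The bound on the atoms of $Y_+$ gives $\psi'\le C/\sqrt{1+m}$. Together with $\psi\le1$, this proves the upper bound.

Since $\psi$ is increasing, it remains to show that $\psi'(z)\ge c/\sqrt{1+m}$ for $z^2\le1+m$. For $m\le8$, use $P(D=0)\ge e^{-m}$. For $m>8$, the total $M=Y_++Y_-$ is at most $2m$ with probability at least $1/2$. For such $M$,
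$$P(D\in\{0,1\}\mid M)\ge\binom M{\lfloor M/2\rfloor}2^{-M}\Big(1-\frac{z^2}{m^2}\Big)^{\lfloor M/2\rfloor}\ge\frac{c(1-2/m)^m}{\sqrt{1+m}}.$$
The factor $(1-2/m)^m$ is bounded away from zero. ∎

## Appendix B: Theoretical results of WSC and MWSC

### B.1 Proof of Proposition 1

Constants in this subsection are absolute.

Step 1. Put $\epsilon_i=W_1(\hat P_i,P_{\gamma_i})$ and $\bar\epsilon^2=n^{-1}\sum\epsilon_i^2$. On $[0,1]$, $W_1$ is at most the supremum distance between distribution functions. The Dvoretzky–Kiefer–Wolfowitz inequality thus gives $Ee^{v\epsilon_i^2}\le3$, and convexity gives $Ee^{v\bar\epsilon^2}\le3$. By Markov's inequality, it suffices to prove the following for a small constant $c_0$: if $\bar\epsilon\le c_0\lambda_K$, then all merchants with $\epsilon_i\le c_0\lambda_K$ are clustered correctly.

Step 2. All similarities lie in $[1/e,1]$, and entry $(i,m)$ differs from its population value by at most $\epsilon_i+\epsilon_m$. Hence
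$$|(L_n-L_n^0)_{im}|\le C(\epsilon_i+\epsilon_m+\bar\epsilon)/n.$$
Let $V$ and $\Lambda$ hold the $K$ leading eigenvectors and eigenvalues of $L_n$. By Weyl's inequality, these eigenvalues are at least $\lambda_K/2$. The matrix $U=L_n^0V\Lambda^{-1}$ has a common row $u_k$ on each cluster $G_k$. Since $V=L_nV\Lambda^{-1}$,
$$\|V_{i\cdot}-u_{\gamma_i}\|\le\frac{C(\epsilon_i+\bar\epsilon)}{\lambda_K\sqrt n},\qquad\|V-U\|_F\le Cc_0 .$$
Thus the singular values of $U$ are at least $1/2$. They are also the singular values of the square matrix with rows $\sqrt{n_k}u_k$. It follows that $\|u_k-u_l\|\ge(n_k^{-1/2}+n_l^{-1/2})/3$ for $k\ne l$.

Step 3. Let row $i$ of $\mathbb C$ be the K-means center of merchant $i$. Optimality gives $\|\mathbb C-U\|_F\le2\|V-U\|_F$, so some center lies within $Cc_0/\sqrt{n_k}$ of $u_k$. For small $c_0$, these centers are distinct for different $k$, and so they are all the centers. If $i\in G_k$ and $\epsilon_i\le c_0\lambda_K$, then $\|V_{i\cdot}-u_k\|\le Cc_0/\sqrt n$. The center nearest to $V_{i\cdot}$ is then the one near $u_k$. ∎

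For the comment after Proposition 1, let $d_k\ge\max(n_k,n/e)$ be the population row sum on $G_k$. Then $\lambda_K$ is the least eigenvalue of the $K\times K$ matrix with entries $\sqrt{n_kn_l/(d_kd_l)}\,e^{-W_1(P_k,P_l)}$. Write $\mathbf e_k$ for a standard basis vector. The Rayleigh quotients at $\mathbf e_k$ and at $\sqrt{d_k/n_k}\,\mathbf e_k-\sqrt{d_l/n_l}\,\mathbf e_l$ give $\lambda_K\le en_k/n$ and $\lambda_K\le W_1(P_k,P_l)$.

### B.2 Proof of Theorem 1

We analyze the three batches in the *Poisson model*, where the sizes of the first two are unconditioned Poisson$(u)$ variables. The actual batches arise by conditioning on an event of probability at least $4^{-n}$. A failure probability $e^{-3n\tau}$ in the Poisson model therefore gives at most $e^{-n\tau}$ in the actual model.

Put $t_j=C_0n\tau g_j=C_0N\rho^2g_j$. In this subsection and the next, we discard at most $(10K)^{n+2}$ events at level $j$, each of probability at most $2e^{-t_j}$. Each value of $g_j$ occurs at most twice. We can thus fix $C_0=C_0(K)$ so that the total discarded probability is at most $e^{-4n\tau}$.

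Let $\mu=n^{-1}\sum_iP_{\gamma_i}$, and ignore cells with $\mu(Q)=0$. For a signed measure $\delta$, define
$$w_Q^0=\sqrt{\frac{\mu(Q)}N}+\frac1N,\quad w_Q=\rho\mu(Q)+w_Q^0,\quad\|\delta\|_j^2=\sum_{Q\in\mathcal D_j}\frac{\delta(Q)^2}{w_Q},\quad\|\delta\|_*^2=\sum_{j=0}^J\frac{\|\delta\|_j^2}{g_j^3}.$$
By Cauchy–Schwarz, $\sum_{Q\in\mathcal D_j}w_Q^0\le\omega_j$ and
$$\sum_{Q\in\mathcal D_j}|\delta(Q)|\le\|\delta\|_j(\rho+\omega_j)^{1/2}.\tag{B.1}$$
For $X\in\mathcal X$, put $x_{il}=\sum_{m\in G_l}X_{im}$. Each row of $x$ is a probability vector. We write $\hat x$ when $X=\hat X$.

**Lemma B.1.** *Outside the discarded events, $n^{-1}\sum_{i,l}\hat x_{il}\|P_{\gamma_i}-P_l\|_*^2\le C\rho$.*

*Proof.* Step 1. Fix $j$ and condition on the totals $N_Q$, $Q\in\mathcal D_j$. Put $r_{Qk}=P_k(Q)/\mu(Q)\in[0,1/\beta]$, and let $r_Q\in\mathbb R^n$ have entries $r_{Q\gamma_i}$. List the transactions in each cell in random order. Their owners $o_q$ are independent, with law $r_Q/n$ for $q$ in $Q$.

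Write $\mathbf e_{o_q}=r_Q/n+\xi_q$ and $b_Q=b(N_Q)$, with $b$ as in Lemma A.2. Let $H_{qq'}=(\rho N_Q+\sqrt{N_Q})^{-1}$ for distinct $q,q'$ in the same cell $Q$, and $H_{qq'}=0$ otherwise. Then $S^{(j)}=\sum H_{qq'}\mathbf e_{o_q}\mathbf e_{o_{q'}}^\top$.

We have $X^*r_Q=r_Q$, and $r^\top(I_n-X)r=\frac12\sum_{i,m}X_{im}(r_i-r_m)^2$ for every vector $r$. Expanding $S^{(j)}$ therefore gives
$$n\langle S^{(j)},X^*-X\rangle=\tfrac12\Gamma(x)-Y(x)+n\langle R,X^*-X\rangle,\tag{B.2}$$
where $R=\sum H_{qq'}\xi_q\xi_{q'}^\top$ and
$$\Gamma(x)=\frac1n\sum_{i,l}x_{il}s_{\gamma_il},\qquad s_{kl}=\sum_Qb_Q(r_{Qk}-r_{Ql})^2,$$
$$Y(x)=2\sum_{Q:N_Q>0}\frac{b_Q}{N_Q}\sum_{q\in Q}\sum_{i,l}\xi_{q,i}\,x_{il}(r_{Ql}-r_{Q\gamma_i}).$$

Step 2. The function $Y-\Gamma/4$ is linear in $x$. Its maximum over all row-stochastic $x$ is attained at one of the $K^n$ matrices with entries in $\{0,1\}$. Fix such a matrix. Since $b_Q/N_Q\le1/\rho$, $Y(x)$ is a sum over $q$ of independent centered terms bounded by $4/(\beta\rho)$. Since $P(o_q=i)\le1/(\beta n)$, its variance is at most $4\Gamma(x)/(\beta\rho)$.

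Take $s=\beta\rho/16$ and use $e^y\le1+y+y^2$ for $|y|\le1$. This gives $Ee^{s(Y-\Gamma/4)}\le1$. After discarding $K^n$ events, we have for all $x$
$$Y(x)\le\Gamma(x)/4+16t_j/(\beta\rho)\le\Gamma(x)/4+CN\rho g_j.$$

Step 3. We have $\|H\|\le1/\rho$ and $\|H\|_F^2\le\sum N_Q$. Discard the event $\sum N_Q>2N+t_j$. For each $a\in\{0,\pm1\}^n$, Hanson–Wright gives, outside one more event,
$$|a^\top Ra|\le C\{\sqrt{t_j(2N+t_j)}+t_j/\rho\}\le CN\rho g_j.$$
Grothendieck's inequality for $\beta nX$ and $\beta nX^*$ now yields $n|\langle R,X^*-X\rangle|\le CN\rho g_j$ for all $X\in\mathcal X$.

Step 4. Unconditionally, the $N_Q$ are independent Poisson variables with means $N\mu(Q)$, and
$$\sum_Q\bar b(N\mu(Q))(r_{Qk}-r_{Ql})^2=N\|P_k-P_l\|_j^2.$$
Apply Lemma A.2 in each cell with $s=\beta^2\rho(r_{Qk}-r_{Ql})^2\le\rho$, and then Markov's inequality. After discarding one event for each pair $(k,l)$,
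$$s_{kl}\ge cN\|P_k-P_l\|_j^2-t_j/(\beta^2\rho).$$
Inserting Steps 2–4 into (B.2), we obtain for all $X\in\mathcal X$
$$\frac nN\langle S^{(j)},X^*-X\rangle\ge\frac cn\sum_{i,l}x_{il}\|P_{\gamma_i}-P_l\|_j^2-C\rho g_j .$$
Multiply by $g_j^{-3}$ and sum over $j$, using $\sum g_j^{-2}\le4$. At $X=\hat X$, the resulting left side is at most $n/N\le\rho$, even with the tolerance of Remark 1. ∎

*Proof of Theorem 1.* Fix $A\ge1$, and suppose that $\|P_k-P_l\|_*^2\le A\rho$ for some $k\ne l$. By (B.1), $T_j(P_k,P_l)\le\sqrt A\,\Phi_j(\rho g_j^3)$ for all $j\le J$. Lemma A.1 with $\theta=\rho$ and $j_0=0$ gives
$$\Delta^p\le C\sqrt A\{\rho+(\rho/N)^{p/d}\}.$$
Since $u\ge\eta v/6$, this implies $v\Theta^2\le C_A\tau$ for a constant $C_A$.

Hence, if $v\Theta^2>C_A\tau$, every pair has $\|P_k-P_l\|_*^2>A\rho$. Lemma B.1 then gives $n^{-1}\sum_i(1-\hat x_{i\gamma_i})\le C/A$. The eigenvalues of $\hat X$ lie in $[0,1]$ and sum to $K$, so
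$$\|\hat X-X^*\|_F^2\le2K-2\langle\hat X,X^*\rangle=2\sum_i\frac{1-\hat x_{i\gamma_i}}{n_{\gamma_i}}\le\frac CA .$$
Among orthogonal projections of rank $K$, $\hat V\hat V^\top$ is nearest to $\hat X$. Thus $\|\hat V\hat V^\top-X^*\|_F\le2\|\hat X-X^*\|_F$. Taking $A$ large completes the proof. ∎

### B.3 Quality of the candidate scores

Condition on a first batch for which Lemma B.1 holds. By Assumption 3, each $G_k$ contains a merchant $i_k$ with $\sum_l\hat x_{i_kl}\|P_k-P_l\|_*^2\le C\rho$. By convexity, $\tilde P_k=\sum_l\hat x_{i_kl}P_l$ satisfies
$$\|\tilde P_k-P_k\|_j^2\le C\rho g_j^3\qquad(0\le j\le J).\tag{B.3}$$
For $k\ne l$, let $\mathrm{gap}_j=\int f_{i_ki_lj}\,d(P_k-P_l)$ and $T_j=T_j(P_k,P_l)$.

**Lemma B.2.** *Outside the discarded events, for all $k\ne l$ and $0\le j\le J$,*
$$T_j\le C\Phi_j\big((\mathrm{gap}_j)_++\rho g_j^3\big),\qquad T_j\le\mathrm{gap}_j+C2^{jd}\rho .$$

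*Proof.* Fix $k,l,j$ and write $g=g_j$. Sums run over $Q\in\mathcal D_j$, and we omit the argument $Q$. Put
$$\delta=\beta(P_k-P_l),\qquad\nu=\beta(\tilde P_k-\tilde P_l),\qquad\zeta=\nu-\delta.$$
By (B.3), $\|\zeta\|_j^2\le C\rho g^3$.

The numbers of positive and negative signs in the cells are independent Poisson variables with means $N(\mu\pm\nu)/2$. Let $\phi_Q$ be the sign of their difference, and let $\psi_Q=E\phi_Q$. Then $\sum\delta\phi=2\beta\,\mathrm{gap}_j$ and $\sum|\delta|=2\beta T_j$. By Lemma A.3, $\nu\psi\ge0$, and $|\psi|$ is within constant factors of $|\nu|/(|\nu|+w^0)$. Put $\sigma=\sum\nu\psi$.

Step 1. The variable $Z_Q=|\nu|-\nu\phi$ lies in $[0,2|\nu|]$. By Lemma A.3, it is nonzero with probability at most $e^{-N\nu^2/(2\mu)}$. Hence $P(Z_Q>z)\le e^{-Nz^2/(8\mu)}$ for all $z>0$. Hoeffding's inequality at $t=t_j$ and integration of this tail give, respectively,
$$\sum\nu\phi\ge\sigma-C\rho g,\qquad\sum|\nu|-\sigma=\sum EZ_Q\le C\sum\sqrt{\mu/N}\le C2^{jd/2}\rho.\tag{B.4}$$

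Step 2. We bound the contribution of $\zeta$. Since $w^0\psi^2\le C\nu\psi$, we have $\sum w\psi^2\le\rho+C\sigma$. Therefore
$$\Big|\sum\zeta\psi\Big|\le\|\zeta\|_j(\rho+C\sigma)^{1/2}\le\sigma/2+C\rho g^3.$$

For $\sum\zeta(\phi-\psi)$, split the cells into two classes. If $w^0\le\rho\mu$, then $w\le2\rho\mu$. By Cauchy–Schwarz, these cells contribute at most $2\|\zeta\|_j\sqrt{2\rho}\le C\rho g^{3/2}$.

In the other cells, $\mu\le4/(N\rho^2)$, and so $w\le6/(N\rho)$. The sum of $\zeta^2$ over these cells is thus at most $Cg^3/N$. By Hoeffding's inequality, they contribute at most $C(t_jg^3/N)^{1/2}\le C\rho g^2$. Combining these bounds with (B.4),
$$2\beta\,\mathrm{gap}_j=\sum\nu\phi-\sum\zeta\phi\ge\sigma/2-C\rho g^3.\tag{B.5}$$

Step 3. By Cauchy–Schwarz, $(\sum|\nu|)^2\le C\sigma(\sum|\nu|+\omega_j)$, so $\sum|\nu|\le C\Phi_j(\sigma)$. By (B.1), $\sum|\zeta|\le C\Phi_j(\rho g^3)$. Adding these bounds and using (B.5) proves the first claim.

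For the second, (B.4) gives
$$\sum\delta\phi\ge\sum|\delta|-2\sum|\zeta|-C\rho g-C2^{jd/2}\rho.$$
Since $\omega_j\le2\cdot2^{jd}\rho$ and $g\le1+j$, (B.1) gives $\sum|\zeta|\le C2^{jd}\rho$. The second claim follows. ∎

### B.4 Proof of Theorem 2

Step 1. We show that the preliminary partition has at most $\beta n/4$ errors, by the usual K-means argument [20]. The rows of $\hat V\hat V^\top$ are an isometric copy of the rows of $\hat V$. Let $\mathbb C$ be the matrix of K-means centers in this copy. Because $X^*$ has only $K$ distinct rows, approximate optimality and Theorem 1 give $\|\mathbb C-X^*\|_F\le C\kappa$.

For a small constant $\kappa$, all but $\beta n/4$ merchants satisfy $\|\mathbb C_{i\cdot}-X^*_{i\cdot}\|<n^{-1/2}$. Distinct rows of $X^*$ are at least $2n^{-1/2}$ apart, so two such merchants from different clusters have different centers. Every cluster contains such a merchant, and there are only $K$ centers. After relabeling, all these merchants are correctly assigned.

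Step 2. We show that $|M_k(f)-\int f\,dP_k|\le\varepsilon_j$ for every $k$, every $j$ and every candidate $f$ of level $j$. Condition on the first two batches and the signs. If the inequality fails, then at least $|\hat G_k|/2-\beta n/4\ge\beta n/8$ members of $G_k$ have a third-batch average more than $\varepsilon_j$ from its mean. By Hoeffding's inequality for $[0,1]$-valued variables, this has probability at most
$$2^n(2e^{-2u\varepsilon_j^2})^{\lceil\beta n/8\rceil}\le4^ne^{-25n\tau g_j^2}.$$
The sum over all $k$ and all candidates is at most $e^{-4n\tau}$.

Let $\mathcal E$ be the event that the conclusions of Steps 1–2 and Lemma B.2 hold. Its complement has probability at most $2e^{-4n\tau}\le e^{-3n\tau}$ in the Poisson model, and hence at most $e^{-n\tau}$ in the actual model.

Step 3. We show that on $\mathcal E$ the score selected for each pair $k<l$ has $\hat a-\hat b>\theta$. Suppose not. By Step 2 and the selection rule, $\mathrm{gap}_j\le\theta+4\varepsilon_j$ for all $j$. Lemma B.2 then gives
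$$T_j\le C\Phi_j(\theta+\rho g_j^3),\qquad T_j\le\theta+C2^{jd}\rho.$$
Provided that $\rho\le\theta$, Lemma A.1 yields, for every $j_0$,
$$\Delta^p\le\theta+C_2\{2^{-j_0/8}\theta+(\theta/N)^{p/d}+2^{j_0d}\rho+(\theta\rho^2)^{1/3}\}.\tag{B.6}$$
Here $C_2$ does not depend on $j_0$, $c_1$ or $C_1$. Moreover,
$$\theta\le(1-\eta)\Delta^p,\qquad(\theta/N)^{p/d}\le(6c_1/\eta)^{p/d}\Delta^p,\qquad\rho^2\le6\Theta^2/(\eta C_1).$$
Choose $j_0$ large, then $c_1$ small, and then $C_1$ large. This ensures that $\rho\le\theta$ and that each of the four terms in braces is at most $\eta\Delta^p/(5C_2)$. Then (B.6) gives $\Delta^p\le(1-\eta/5)\Delta^p$, a contradiction.

Step 4. Condition on the three batches and the signs, and suppose that $\mathcal E$ holds. The score $f$ selected for $k<l$ satisfies $\int f\,dP_k\ge\hat a$ and $\int f\,dP_l\le\hat b$. Put
$$h=f\log(\hat a/\hat b)+(1-f)\log\{(1-\hat a)/(1-\hat b)\}.$$
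By convexity,
$$e^{-h/2}\le f\sqrt{\hat b/\hat a}+(1-f)\sqrt{(1-\hat b)/(1-\hat a)}.$$
The right side is affine and decreasing in $f$, so
$$\int e^{-h/2}dP_k\le\sqrt{\hat a\hat b}+\sqrt{(1-\hat a)(1-\hat b)}\le\sqrt{1-(\hat a-\hat b)^2}\le e^{-I(\theta)}.$$
In the same way, $\int e^{h/2}dP_l\le e^{-I(\theta)}$.

Merchant $i$ has $v_i-3u\ge(1-\eta)v_i$ unused transactions. By Markov's inequality, its true label loses some comparison with probability at most $(K-1)e^{-(1-\eta)v_iI(\theta)}$. These events are conditionally independent across merchants. Thus $nP_e$ is bounded by a sum of independent indicators with mean at most $n\bar P_e$, and the three claims follow. ∎

## Appendix C: Optimality of the error rate

### C.1 Proof of Theorem 3

Step 1. We reduce clustering to testing. Fix $\lceil\beta n\rceil$ merchants in each cluster. Among the rest, take
$$m=\min\{\lceil\beta n\rceil,\ n-K\lceil\beta n\rceil\}\ge cn$$
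*free* merchants, with independent uniform labels in $\{1,2\}$. Put any others in cluster 1. Assumption 3 then always holds.

Pair each free merchant $i$ with its own fixed merchant $i'$ in cluster 1. Given $\hat\gamma$, guess $\gamma_i=1$ if $\hat\gamma_i=\hat\gamma_{i'}$, and $\gamma_i=2$ otherwise. A wrong guess forces an error at $i$ or $i'$ under every permutation. The pairs are disjoint, so $nP_e$ is at least the number of wrong guesses.

Step 2. We prove (a). Take two points of the cube at distance one. Let $P_1$ give them masses $(1+\Delta^p)/2$ and $(1-\Delta^p)/2$, and let $P_2$ exchange these masses. Let $P_3,\dots,P_K$ be point masses that divide the segment between the two points into $K-1$ equal parts. Assumption 2 holds because $\Delta\le1/K$.

Code a free merchant's transactions as $\pm1$, and let $Z$ be their sum. Relative to fair signs, the two likelihoods are $\exp\{-vI(\Delta^p)\pm Z\operatorname{artanh}\Delta^p\}$. Write $E_0$ for expectation under fair signs. The Bayes error is
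$$e_B=\tfrac12e^{-vI(\Delta^p)}E_0e^{-|Z|\operatorname{artanh}\Delta^p}\ge\tfrac12\exp\{-vI(\Delta^p)-2\sqrt v\,\Delta^p\},\tag{C.1}$$
by Jensen's inequality and $E_0|Z|\le\sqrt v$. The other merchants' data are independent of this merchant's label and data. Step 1 therefore gives (a).

Step 3. We construct a prior for (b). Let $c_0<1$ be a small constant. If $nv\Delta^d\ge c_0\Delta^p$, then $\Theta\ge c_0\Delta^p$, and (b) follows from (a). Otherwise $\Theta=nv\Delta^d<c_0$, and in particular $\Delta$ is small. A grid then provides $M\ge c\Delta^{-d}$ pairs of points and $K-2$ further points, all at mutual distance at least $5\Delta$. Let $P_3,\dots,P_K$ be point masses at the further points. Put $\alpha=40nv/M\le C\Theta$, and choose $c_0$ so that $\alpha\le1/40$.

Define a random measure $\Lambda$ independently on each pair. With probability $\alpha$, the pair is *heavy*, and both points have weight $1/2$. Otherwise it is *light*: a uniformly chosen point has weight $\alpha$, and the other has weight $0$. The total weight is always at least $\alpha M=40nv$. Let $P_1$ be $\Lambda$ normalized, and let $P_2$ be obtained from $P_1$ by exchanging the two points of every pair.

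Except with probability $e^{-40nv}$, there are at most $3\alpha M$ heavy pairs. The light pairs then carry at least $1/5$ of the mass. Hence $W_p(P_1,P_2)\ge W_1(P_1,P_2)\ge\Delta$, and Assumption 2 holds.

Step 4. We bound the testing error. The guess for a free merchant $i$ can be simulated from $nv$ draws of $P_1$ and $v$ draws of $P_{\gamma_i}$, because draws of $P_2$ are exchanged draws of $P_1$. Replace these samples by two Poisson processes, independent given $\Lambda$ and $\gamma_i$. The first has intensity $\Lambda$. The second has intensity $\Lambda/n$, exchanged if $\gamma_i=2$. They supply enough draws except with probability $2e^{-5v}$.

Given $\gamma_i$, and averaging over $\Lambda$, the four counts on a pair are independent across pairs. Their laws under the two labels differ only at outcomes where each process occupies exactly one point of the pair. For given nonzero counts $y,z\ge1$, there are four such outcomes. At each of them, the two probabilities differ by at most $\alpha^y(\alpha/n)^z/(2\,y!\,z!)$. Because the pair may be heavy, both probabilities are at least $\alpha e^{-2}2^{-y}(2n)^{-z}/(y!\,z!)$. The $\chi^2$ divergence on one pair is therefore at most
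$$\frac{e^2}\alpha\sum_{y,z\ge1}\frac{(2\alpha^2)^y(2\alpha^2/n)^z}{y!\,z!}=\frac{e^2}\alpha(e^{2\alpha^2}-1)(e^{2\alpha^2/n}-1)\le\frac{40\alpha^3}n.$$
The total Kullback–Leibler divergence is at most $40M\alpha^3/n=1600v\alpha^2\le v$. By the Bretagnolle–Huber inequality, the probability that the guess is wrong and Assumption 2 holds is at least
$$\tfrac14e^{-1600v\alpha^2}-3e^{-5v}\ge\tfrac18e^{-1600v\alpha^2}.$$
Since $\alpha\le C\Theta$, Step 1 gives (b). ∎

### C.2 Proof of Corollary 1

The lower bounds in (i) and (ii) follow from Theorem 3 and $I(x)\ge x^2/2$.

For the upper bound in (i), take $\eta=1/4$. If $v\Theta^2\ge C_1$, apply Theorem 2 with $\tau=v\Theta^2/C_1$, noting that $\theta\ge c\Theta$. Otherwise use $\mathcal R\le1$.

For (ii), fix $\eta$ and take $\tau=v\Theta^2/C_1$. Eventually $\Theta=\Delta^p$ and $\theta=(1-\eta)\Delta^p$. Also $n\tau/\{vI(\Delta^p)\}\to\infty$, so the term $e^{-n\tau}$ is negligible. As $\eta\to0$, the ratio $(1-\eta)I((1-\eta)x)/I(x)$ tends to $1$ uniformly on $0<x\le1/2$. This gives the upper bound.

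For the first part of (iii), the same limit shows that $n\bar P_e\to0$ for small fixed $\eta$. For the second part, use the prior of Step 2 in Appendix C.1. The free merchants are independent, so all $m$ guesses are correct with probability at most $(1-e_B)^m$. By (C.1), $me_B\ge cn^{\epsilon}e^{-C\sqrt{\log n}}\to\infty$. ∎

## Appendix D: Theoretical results of SubMWSC

*Proof of Theorem 4.* The number of sampled merchants from $G_k$ is hypergeometric with mean at least $\beta n_s$. Except with probability $Ke^{-\beta n_s/8}$, the subsample therefore satisfies Assumption 3 with $\beta/2$. Given such a subsample, Steps 1–3 of Appendix B.4 apply with $n_s$ in place of $n$, and they fail with probability at most $e^{-n_s\tau}$. Step 4 requires only that the unused transactions be independent of the training data. It therefore applies to all $n$ merchants. ∎

## References

[1] Y. Zhu, D. Huang, B. Zhang, A Wasserstein distance-based spectral clustering method for transaction data analysis, arXiv:2203.02709 (2022).

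[2] Y. Zhuang, X. Chen, Y. Yang, Wasserstein K-means for clustering probability distributions, arXiv:2209.06975 (2022).

[3] Z. Wang, D. Qiao, J. Fan, Spectral clustering for discrete distributions, arXiv:2401.13913 (2024).

[4] N. Fournier, A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, Probab. Theory Related Fields 162 (2015).

[5] M. Dreveton, A. Gözeten, M. Grossglauser, P. Thiran, Universal lower bounds and optimal rates: achieving minimax clustering error in sub-exponential mixture models, arXiv:2402.15432 (2024).

[6] G. Kumar, Y. Pote, J. Scarlett, A distribution testing approach to clustering distributions, arXiv:2512.08376 (2025).

[7] G. Kumar, Y. Pote, J. Scarlett, Asymmetric likelihood-free hypothesis testing, arXiv:2610.29798 (2026).

[8] P. R. Gerber, Y. Han, Y. Polyanskiy, Minimax optimal testing by classification, arXiv:2306.11085 (2023).

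[9] K. Do Ba, H. L. Nguyen, H. N. Nguyen, R. Rubinfeld, Sublinear time algorithms for earth mover's distance, Theory Comput. Syst. 48 (2011).

[10] B. Lee, I. Kim, C. Park, Minimax Wasserstein testing under differential privacy, arXiv:2610.14432 (2026).

[11] S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant, Optimal algorithms for testing closeness of discrete distributions, Proc. SODA (2014).

[12] J. Peng, Y. Wei, Approximating K-means-type clustering via semidefinite programming, SIAM J. Optim. 18 (2007).

[13] O. Guédon, R. Vershynin, Community detection in sparse networks via Grothendieck's inequality, Probab. Theory Related Fields 165 (2016).

[14] C. Giraud, N. Verzelen, Partial recovery bounds for clustering with the relaxed K-means, Math. Stat. Learn. 1 (2018).

[15] C. Gao, Z. Ma, A. Y. Zhang, H. H. Zhou, Achieving optimal misclassification proportion in stochastic block models, J. Mach. Learn. Res. 18 (2017).

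[16] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[17] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Ann. Probab. 18 (1990).

[18] A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

[19] J. Weed, F. Bach, Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance, Bernoulli 25 (2019).

[20] J. Lei, A. Rinaldo, Consistency of spectral clustering in stochastic block models, Ann. Statist. 43 (2015).
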